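\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Decentralized Bandit Learning for Online Game:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Meng, Li and Chen (arXiv:2204.09467) on the dynamic regret and constraint violation of distributed primal-dual mirror descent with one-point bandit feedback. The theorem cannot be proved as stated, because it is false: there is a two-player game with a constant equilibrium in which the regret is linear for every admissible choice of stepsizes. A short, self-contained proof is given of a corrected theorem, with the same algorithm, assumptions and stepsizes, and with one additional term that depends on the equilibrium multipliers. The original bounds follow in full under the condition that the original proof uses implicitly. For time-invariant games, the stepsizes for which the original statement is true are determined exactly. The proof rests on the observation that the rescaled dual variable is an ordinary queue, and it also covers delayed feedback.
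\end{abstract}

\section{Introduction}
In an online game with coupled constraints, the players try to track a moving generalized Nash equilibrium (GNE) while exchanging messages only with their neighbors. Distributed methods with gradient feedback were proposed in \cite{lu,meng21}, and tracking without coupled constraints was analyzed in \cite{duvocelle}. Meng, Li and Chen \cite{source} considered players who observe only function values. Their algorithm combines the gradient estimator of \cite{flaxman} with a regularized dual update of the kind used in \cite{mahdavi,yi}. Their main result, Theorem~1 of \cite{source}, bounds the regret and the constraint violation in terms of the horizon and the path variation of the equilibria alone.

Related results contain further terms. With gradient feedback, and for games converging to a fixed limit, the rate in \cite[Theorem~3]{meng23} includes a contribution from the dual regularization. This is the closest precedent for the correction made here. Regularization is also central to the payoff-based rates for static games in \cite{tatarenko}, and the dynamic regret bound for online optimization in \cite{chen} involves the variation of the constraints.

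This paper simplifies the analysis in \cite{source} and shows that an extra term is unavoidable there too. It makes three contributions.
\begin{itemize}
\item[1)] A corrected theorem is derived from two short lemmas (Theorem~\ref{thm1}). It yields the bounds of \cite{source}, for all admissible stepsizes, whenever the multipliers are as small as the proof in \cite{source} takes them to be (Corollary~\ref{cor1} and Remark~\ref{rem1}).
\item[2)] The corresponding result with delays follows by changing one telescoping sum (Theorem~\ref{thm2}).
\item[3)] The uncorrected statement is disproved. Its regret bound fails for all admissible stepsizes (Proposition~\ref{prop1}). Its violation bound, including the rate $T^{13/14}$ in \cite[Corollary~2]{source}, can fail even for a time-invariant game (Proposition~\ref{prop2}).
\end{itemize}

The tools are classical: the mirror descent inequality \cite{beck}, telescoping against a moving comparator \cite{zinkevich,hall}, and the quadratic drift of a virtual queue (see \cite{neely}, and \cite{wang} for a distributed version). The simplification comes from recognizing such a queue in the algorithm. No result of \cite{source} is used. All references to \cite{source} concern the arXiv text of April 2022; the later journal version has not been checked.

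Section~\ref{sec2} fixes the setting. Sections~\ref{sec3} and~\ref{sec4} treat immediate and delayed feedback, Section~\ref{sec5} gives the counterexamples, and Section~\ref{sec6} concludes. The two lemmas are proved in the Appendix.

\emph{Notations.} Norms are Euclidean, vector inequalities are entrywise, and $[\cdot]_+$ is the entrywise positive part. We write $[N]=\{1,\ldots,N\}$, $col(\cdot)$ for stacking, $\mathbf 1$ for the all-ones vector in $\mathbb R^N$, and $\mathbb B^d$, $\mathbb S^d$ for the closed unit ball and the unit sphere of $\mathbb R^d$. The letter $C$ denotes a constant that may change from line to line. It depends only on the dimensions, the constants in the assumptions and the stepsize exponents.

\section{Problem Formulation and Preliminaries}\label{sec2}
\subsection{Problem Formulation}
Player $i\in[N]$ has a strategy set $X_i\subseteq\mathbb R^{n_i}$. At time $t$ it has a cost $f_{i,t}(\xi_i,\xi_{-i})$ and a constraint function $g_{i,t}:\mathbb R^{n_i}\to\mathbb R^m$, both deterministic. For $\xi\in X:=X_1\times\cdots\times X_N$, put
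\[
F_t(\xi):=col(\nabla_if_{i,t}(\xi))_{i\in[N]},\qquad
G_t(\xi):=col(g_{i,t}(\xi_i))_{i\in[N]},\qquad
g_t(\xi):=\sum_{i=1}^Ng_{i,t}(\xi_i).
\]
The feasible set is $\Omega_t:=\{\xi\in X: g_t(\xi)\le0\}$. Assumptions~\ref{as1}--\ref{as6} are those of \cite{source}, including its standing uniform bounds, except that the conditions on the costs are needed only on $X$.

\begin{assumption}\label{as1}
Each $X_i$ is compact and convex and contains $r_{\min}\mathbb B^{n_i}$, where $r_{\min}>0$. The functions $f_{i,t}(\cdot,\xi_{-i})$ and the entries of $g_{i,t}$ are convex and differentiable, and each $\Omega_t$ satisfies Slater's condition. On $X$, the quantities $\|\xi\|$, $|f_{i,t}|$, $\|\nabla_if_{i,t}\|$, $\|G_t\|$ and $\|\nabla g_{i,t}\|$ are at most a constant $B$.
\end{assumption}
\begin{assumption}\label{as2}
Each $\nabla_if_{i,t}$ is $L$-Lipschitz on $X$.
\end{assumption}
\begin{assumption}\label{as3}
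There is $\mu>0$ such that $\langle F_t(\xi)-F_t(\xi'),\xi-\xi'\rangle\ge\mu\|\xi-\xi'\|^2$ for all $t$ and all $\xi,\xi'\in X$.
\end{assumption}
\begin{assumption}\label{as4}
The communication graph is connected. Its weight matrix $A=(a_{ij})$ is symmetric and stochastic, with positive diagonal.
\end{assumption}

In particular, $\|A\|=1$ and $\sigma:=\|A-\mathbf 1\mathbf 1^\top/N\|<1$. We write $\bA:=A\otimes I_m$.

The variational GNE is the unique $x_t^*\in\Omega_t$ such that $\langle F_t(x_t^*),\xi-x_t^*\rangle\ge0$ on $\Omega_t$. The minimum of this affine function over $\Omega_t$ is thus zero. A convex program with finite value that satisfies Slater's condition has a Lagrange multiplier \cite[Theorem~28.2]{rockafellar}. Hence there is $\lambda_t^*\in\mathbb R_+^m$ with
\begin{equation}\label{kkt}
\langle F_t(x_t^*),x_t^*-\xi\rangle\le\langle\lambda_t^*,g_t(\xi)\rangle\qquad\text{for all }\xi\in X.
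\end{equation}
Fix any such multipliers, set $\lambda_0^*:=0$, and define the path variations
\[
\Phi_T^*:=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|,\qquad
\Psi_T^*:=\sum_{t=1}^T\|\lambda_t^*-\lambda_{t-1}^*\|.
\]
The dynamic regret and the constraint violation of the plays $x_t=col(x_{i,t})_{i\in[N]}\in X$ are
\[
Reg_i(T):=\sum_{t=1}^T\big(f_{i,t}(x_{i,t},x_{-i,t}^*)-f_{i,t}(x_t^*)\big),\qquad
R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.
\]

\subsection{Bregman Divergence}
Let $\phi_i$ be differentiable and $\mu_0$-strongly convex on $X_i$, and let $D_i(w,z):=\phi_i(w)-\phi_i(z)-\langle\nabla\phi_i(z),w-z\rangle$.
\begin{assumption}\label{as5}
$D_i$ is $K$-Lipschitz in its first argument.
\end{assumption}
\begin{assumption}\label{as6}
$D_i$ is convex in its second argument.
\end{assumption}

Since $D_i(z,z)=0$, we have $0\le D_i\le2KB$. Let $Z\subseteq X_i$ be closed and convex, $z\in X_i$ and $\alpha\in(0,1]$. Let $\tilde z$ minimize $\alpha\langle v,\cdot\rangle+D_i(\cdot,z)$ over $Z$, and put $z^+:=(1-\alpha)z+\alpha\tilde z$. Then
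\begin{equation}\label{md}
\langle v,z-w\rangle\le\frac{D_i(w,z)-D_i(w,z^+)}{\alpha^2}+\frac{\alpha\|v\|^2}{2\mu_0}\qquad\text{for all }w\in Z.
\end{equation}
Indeed, first-order optimality and Young's inequality give, respectively,
\[
\alpha\langle v,\tilde z-w\rangle\le D_i(w,z)-D_i(w,\tilde z)-D_i(\tilde z,z),\qquad
\alpha\langle v,z-\tilde z\rangle\le D_i(\tilde z,z)+\frac{\alpha^2\|v\|^2}{2\mu_0}.
\]
Add these, and use Assumption~\ref{as6} in the form $\alpha\big(D_i(w,z)-D_i(w,\tilde z)\big)\le D_i(w,z)-D_i(w,z^+)$.

\subsection{Gradient Approximation}
Let $h$ be continuously differentiable on the ball $z+\delta\mathbb B^d$. If $u$ is uniform on $\mathbb S^d$ and $\zeta$ is uniform on that ball, the divergence theorem gives the identity of \cite{flaxman},
\begin{equation}\label{fkm}
\E\Big[\frac d\delta\,h(z+\delta u)\,u\Big]=\E[\nabla h(\zeta)].
\end{equation}

\section{Distributed Bandit Feedback}\label{sec3}
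Algorithm~\ref{alg1} is run with the parameters of \cite[Theorem~1]{source},
\begin{equation}\label{steps}
\alpha_t=t^{-a_1},\quad\beta_t=t^{-a_2},\quad\gamma_t=t^{a_2-1},\quad\eta_t=t^{-a_3},\quad\delta_t=r_{\min}\eta_t,
\end{equation}
where $a_1,a_2,a_3\in[0,1]$. The conditions imposed there amount to
\[
\kappa:=\min\{a_1-2a_2-2a_3,\ a_3-a_2,\ 1-2a_1\}>0.
\]
Such exponents are called \emph{admissible}. They satisfy $a_2<1$, $\kappa<1$ and $\gamma_t\le t^{-\kappa}$.

\begin{algorithm}[!ht]
\caption{The one-point primal-dual method of \cite{source}}\label{alg1}
{\bf Initialization:} $z_{i,1}\in(1-\eta_1)X_i$ and $\lambda_{i,1}=0$.

{\bf Iteration:} At time $t$, player $i$ draws an independent uniform $u_{i,t}\in\mathbb S^{n_i}$ and plays $x_{i,t}=z_{i,t}+\delta_tu_{i,t}$. It then forms $\tilde\lambda_{i,t}=\sum_ja_{ij}\lambda_{j,t}$ and computes
\begin{subequations}
\begin{align}
v_{i,t}&=\frac{n_i}{\delta_t}\big(f_{i,t}(x_t)+\langle\tilde\lambda_{i,t},g_{i,t}(x_{i,t})\rangle\big)u_{i,t},\\
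\tilde z_{i,t+1}&=\arg\min_{z\in(1-\eta_t)X_i}\{\alpha_t\langle v_{i,t},z\rangle+D_i(z,z_{i,t})\},\label{upb}\\
z_{i,t+1}&=(1-\alpha_t)z_{i,t}+\alpha_t\tilde z_{i,t+1},\label{upc}\\
\lambda_{i,t+1}&=\big[(1-\beta_t\gamma_t)\tilde\lambda_{i,t}+\gamma_tg_{i,t}(x_{i,t})\big]_+.\label{upd}
\end{align}
\end{subequations}
\end{algorithm}

The sets $(1-\eta_t)X_i$ increase with $t$. Hence $z_{i,t}\in(1-\eta_t)X_i$ and $z_{i,t}+\delta_t\mathbb B^{n_i}\subseteq X_i$.

Theorem~1 of \cite{source} asserts the bound $\mathcal O(T^{1-\kappa/2}+\sqrt{T\log T}+T^{1/2+a_1}\sqrt{\Phi_T^*})$ for the expected regret, and the same bound multiplied by $T^{-a_2/2}$ for the expected violation. The logarithmic term is dominated by the first, so the assertion reads
\begin{equation}\label{claim}
\E[Reg_i(T)]\le\mathcal O\big(\sqrt{TU_T}\big),\qquad
\E[R_g(T)]\le\mathcal O\big(\sqrt{T^{1-a_2}U_T}\big),\qquad
U_T:=T^{1-\kappa}+T^{2a_1}\Phi_T^*.
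\end{equation}

Our analysis starts from the identity $\beta_t\gamma_t=1/t$. Stack the dual variables as $\lambda_t$ and $\tilde\lambda_t=\bA\lambda_t$, and let $q_t:=t\lambda_{t+1}$. Multiplying (\ref{upd}) by $t$ removes the regularization and leaves a queue:
\begin{equation}\label{queue}
q_t=\big[\bA q_{t-1}+t^{a_2}G_t(x_t)\big]_+,\qquad q_0=0.
\end{equation}
Put $W_t:=\|q_t\|^2/(2t^{1+a_2})$ and $W_0:=0$. One lemma is needed for the queue and one for the strategies.

\begin{lemma}\label{lem1}
Under Assumptions~\ref{as1}--\ref{as4}, on every sample path, $\|\tilde\lambda_t\|\le\|\lambda_t\|\le Bt^{a_2}$ and
\[
W_T\le\sum_{t=1}^T\langle\tilde\lambda_t,G_t(x_t)-G_t(x_t^*)\rangle+CT^{1-\kappa}.
\]
\end{lemma}

\emph{Proof:} See Appendix~\ref{appA}.\hfill$\blacksquare$

\begin{lemma}\label{lem2}
Under Assumptions~\ref{as1}--\ref{as6}, every deterministic sequence $y_t\in X$ satisfies
\[
\E\sum_{t=1}^T\Big(\langle F_t(x_t),x_t-y_t\rangle+\langle\tilde\lambda_t,G_t(x_t)-G_t(y_t)\rangle\Big)
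\le CT^{1-\kappa}+CT^{2a_1}\sum_{t=1}^T\|y_{t+1}-y_t\|.
\]
\end{lemma}

\emph{Proof:} See Appendix~\ref{appB}.\hfill$\blacksquare$

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as6} hold, let the exponents be admissible, and set
\[
M_T:=\min\Big\{\sum_{t=1}^T\|\lambda_t^*\|,\ T^{1-a_2}(\Psi_T^*)^2\Big\}.
\]
Then, for all $i\in[N]$ and $T\ge1$, Algorithm~\ref{alg1} satisfies
\begin{equation}\label{main}
\E[Reg_i(T)]\le C\sqrt{T(U_T+M_T)},\qquad
\E[R_g(T)]\le C\sqrt{T^{1-a_2}(U_T+M_T)}.
\end{equation}
\end{theorem}

\emph{Proof:} Define the finite number
\[
S:=\max_{t\le T}\E\Big[\mu\sum_{s=1}^t\|x_s-x_s^*\|^2+W_t\Big].
\]
We first bound both performance measures by $S$. By the Cauchy--Schwarz inequality,
\[
\E[Reg_i(T)]\le B\,\E\sum_{t=1}^T\|x_t-x_t^*\|\le B\sqrt{TS/\mu}.
\]
Let $Q_t\in\mathbb R^m$ be the sum of the $N$ blocks of $q_t$, and let
\[
H_t:=\sum_{s=1}^t\beta_s(Q_s-Q_{s-1})=\beta_tQ_t+\sum_{s=1}^{t-1}(\beta_s-\beta_{s+1})Q_s,\qquad H_0:=0.
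\]
The columns of $A$ sum to one, so summing the blocks of (\ref{queue}) gives $g_t(x_t)\le H_t-H_{t-1}$. For $s\le T$ we have $\E\|Q_s\|\le\sqrt{2Ns^{1+a_2}S}$ and $0\le\beta_s-\beta_{s+1}\le s^{-1-a_2}$. Since $a_2<1$, it follows that
\begin{equation}\label{H}
\E[R_g(T)]\le\max_{t\le T}\E\|H_t\|\le C\sqrt{T^{1-a_2}S}.
\end{equation}

It remains to show that $S\le C(U_T+M_T)$. Lemma~\ref{lem1} and Lemma~\ref{lem2} with $y_t=x_t^*$ give, for every $t$,
\begin{equation}\label{master}
\E\Big[\sum_{s=1}^t\langle F_s(x_s),x_s-x_s^*\rangle+W_t\Big]\le CU_t.
\end{equation}
By strong monotonicity and then (\ref{kkt}),
\begin{equation}\label{defect}
S-CU_T\le\max_{t\le T}\E\sum_{s=1}^t\langle F_s(x_s^*),x_s^*-x_s\rangle
\le\max_{t\le T}\E\sum_{s=1}^t\langle\lambda_s^*,g_s(x_s)\rangle.
\end{equation}
The right side is at most $C\sum_{t\le T}\|\lambda_t^*\|$, which accounts for the first entry of $M_T$. For the second, use $\lambda_s^*\ge0$ and sum by parts:
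\[
\sum_{s=1}^t\langle\lambda_s^*,g_s(x_s)\rangle
\le\sum_{s=1}^t\langle\lambda_s^*,H_s-H_{s-1}\rangle
=\sum_{s=1}^t\langle\lambda_s^*-\lambda_{s-1}^*,H_t-H_{s-1}\rangle.
\]
By (\ref{H}), the expectation is at most $C\Psi_T^*\sqrt{T^{1-a_2}S}\le S/2+CT^{1-a_2}(\Psi_T^*)^2$. Moving $S/2$ to the left side of (\ref{defect}) finishes the proof.\hfill$\blacksquare$

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, the original bounds (\ref{claim}) hold in each of the following cases:
\begin{itemize}
\item[1)] $\sum_{t\le T}\|\lambda_t^*\|=\mathcal O(T^{1-\kappa})$, which is true in particular if $\|\lambda_t^*\|=\mathcal O(\gamma_t)$;
\item[2)] $\Psi_T^*=\mathcal O(T^{(a_2-\kappa)/2})$, which is true in particular if $a_2\ge\kappa$ and $\lambda_t^*$ is the same for all $t\ge1$.
\end{itemize}
\end{corollary}

\emph{Proof:} In both cases $M_T=\mathcal O(T^{1-\kappa})$.\hfill$\blacksquare$

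\begin{corollary}\label{cor2}
Under Assumptions~\ref{as1}--\ref{as6}, the choice $(a_1,a_2,a_3)=(\frac7{15},\frac1{15},\frac2{15})$ gives
\[
\E[Reg_i(T)]\le CT^{\frac{29}{30}}\big(1+\sqrt{\Phi_T^*}+\Psi_T^*\big),\qquad
\E[R_g(T)]\le CT^{\frac{14}{15}}\big(1+\sqrt{\Phi_T^*}+\Psi_T^*\big).
\]
\end{corollary}

\emph{Proof:} Here $1-\kappa=2a_1=1-a_2=14/15$.\hfill$\blacksquare$

\begin{remark}\label{rem1}
The gap in \cite{source} is in its Appendix~B, in the estimate of the term containing $\nabla_if_{i,t}(x_t^*)$. The optimality condition is applied there with a multiplier equal to $\gamma_t$ times a bounded vector, to obtain $\langle F_t(x_t^*),x_t^*-z_t\rangle\le\mathcal O(\gamma_t)$, where $z_t=col(z_{i,t})_{i\in[N]}$. In our notation this presupposes $\|\lambda_t^*\|=\mathcal O(\gamma_t)$, which does not follow from the assumptions: a fixed game can have a unique, nonzero multiplier. If this condition is read as a hypothesis, Corollary~\ref{cor1} is the theorem of \cite{source} at full strength.
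\end{remark}

\begin{remark}
Three parts of the original argument are no longer needed. There is no recursion for the disagreement between the dual variables, because averaging absorbs the disagreement within a single step. There is no auxiliary dual comparator to carry along and optimize, because the queue bounds the violation directly. Finally, there are no separate estimates for smoothed costs and smoothed constraints, because (\ref{fkm}) is applied once, to the local Lagrangian.
\end{remark}

\section{Distributed Bandit Feedback with Delays}\label{sec4}
Suppose that the values of round $t$ arrive at time $t+\tau$, and put $d:=\tau+1$. We index $\alpha_t,\beta_t,\gamma_t$ and $\lambda_{i,t}$ by the round whose feedback is being processed; in \cite{source} they carry the index $t+\tau$. With this convention, the parameters of \cite[Theorem~2]{source} are (\ref{steps}). Algorithm~2 of \cite{source} starts from arbitrary $z_{i,t}\in(1-\eta_t)X_i$ for $t\le d$, and differs from Algorithm~\ref{alg1} only in that (\ref{upb}) and (\ref{upc}) become
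\[
\tilde z_{i,t+d}=\arg\min_{z\in(1-\eta_{t+\tau})X_i}\{\alpha_t\langle v_{i,t},z\rangle+D_i(z,z_{i,t})\},\qquad
z_{i,t+d}=(1-\alpha_t)z_{i,t}+\alpha_t\tilde z_{i,t+d}.
\]

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1}--\ref{as6} hold, and let $a_1>2a_2+2a_3$ and $a_3>a_2$. The delayed algorithm satisfies (\ref{main}), with $C$ independent of $\tau$ and with $U_T$ replaced by
\[
U_{\tau,T}:=T^{1-\kappa}+(\tau+1)T^{2a_1}(1+\Phi_{T+\tau}^*).
\]
\end{theorem}

\emph{Proof:} The proofs of the two lemmas and of Theorem~\ref{thm1} use $a_2<1$ and $\kappa<1$, which still hold, but not $\kappa>0$. The queue (\ref{queue}) and Lemma~\ref{lem1} are unchanged. In Appendix~\ref{appB}, $z_{j,t}$ and $\tilde\lambda_{i,t}$ are still determined by the draws of the rounds before $t$, so (\ref{bias}) holds. Since $w_t\in(1-\eta_{t+\tau})X_i$, inequality (\ref{step}) holds with $t+d$ in place of $t+1$. Sum it separately over each residue class modulo $d$, and use
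\[
\sum_{t=1}^T\|w_{t+d}-w_t\|\le d\sum_{t=1}^{T+\tau}\|w_{t+1}-w_t\|.
\]
This proves Lemma~\ref{lem2} with the right side $CT^{1-\kappa}+CdT^{2a_1}\big(1+\sum_{t\le T+\tau}\|y_{t+1}-y_t\|\big)$. The proof of Theorem~\ref{thm1} now applies with $U_{\tau,t}$ in place of $U_t$.\hfill$\blacksquare$

Theorem~2 of \cite{source} is this statement without $M_T$. It therefore holds in both cases of Corollary~\ref{cor1}.

\section{Counterexamples}\label{sec5}
Let $N=2$, $X_1=X_2=[-1,1]$, $r_{\min}=1$, $\phi_i(z)=z^2/2$ and $a_{ij}=1/2$. At all times the costs on $X$ are
\[
f_1(\xi)=\tfrac12(\xi_1-1)^2,\qquad f_2(\xi)=\tfrac12(\xi_2-\xi_1)^2.
\]
In \cite{source} the bounds on $f_i$ are required for all real $\xi_{-i}$. To meet this, replace $\xi_1$ in $f_2$ by a smooth compactly supported function that equals $\xi_1$ on $[-1,1]$; nothing changes on $X$. The mapping $F(\xi)=(\xi_1-1,\xi_2-\xi_1)$ is $\frac12$-strongly monotone and vanishes at $y:=(1,1)$.

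In both examples the constraints are affine, $\Omega_t=\{\xi\in X:\xi_1\le0\}$, and $(-1,0)$ is a Slater point for all $t$. Thus all the assumptions of \cite{source} hold, the unique GNE is $x_t^*=(0,0)$, and $\Phi_T^*=0$.

Lemma~\ref{lem2} with $y_t=y$ gives $\frac12\E\sum_{t\le T}\|x_t-y\|^2\le CT^{1-\kappa}+2B\sum_{t\le T}\E\|\lambda_t\|$. For admissible exponents, the Cauchy--Schwarz inequality then shows that
\begin{equation}\label{escape}
\E\|\lambda_t\|\to0\quad\Longrightarrow\quad\E\sum_{t=1}^T\|x_t-y\|=o(T).
\end{equation}
In words, if the dual variables vanish, the players approach the infeasible point $y$. In the first example this happens because the same two constraints are listed in alternating order.

\begin{proposition}\label{prop1}
Let $m=2$. For odd $t$, let $g_{1,t}(\xi_1)=(\xi_1,-1)$ and $g_{2,t}(\xi_2)=(0,-1)$. For even $t$, exchange the two entries. Then, for all admissible exponents,
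\[
\lim_{T\to\infty}\E[Reg_2(T)]/T=1/2,
\]
whereas (\ref{claim}) asserts $\E[Reg_2(T)]\le\mathcal O(T^{1-\kappa/2})$.
\end{proposition}

\emph{Proof:} We show by induction that each block of $q_t$ is at most $(t^{a_2},0)$ for odd $t$ and at most $(0,t^{a_2})$ for even $t$. Let $t$ be odd. By the induction hypothesis, or by $q_0=0$, each block of $\bA q_{t-1}$ is at most $(0,t^{a_2})$. Each block of $t^{a_2}G_t(x_t)$ is at most $(t^{a_2},-t^{a_2})$, so (\ref{queue}) gives the claim. The even case is symmetric.

Hence $\|\lambda_{t+1}\|\le\sqrt2\,t^{a_2-1}\to0$. Since $Reg_2(T)=\frac12\sum_{t\le T}x_{2,t}^2$, the result follows from (\ref{escape}).\hfill$\blacksquare$

The multipliers here alternate between $(1,0)$ and $(0,1)$. A uniform bound on the multipliers therefore does not restore even sublinear regret.

\begin{proposition}\label{prop2}
Let $m=1$, and let $g_{1,t}(\xi_1)=\xi_1$ and $g_{2,t}=0$ for all $t$. If the exponents are admissible and $a_2<\kappa$, then
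\[
\limsup_{T\to\infty}\E[R_g(T)]/T^{1-a_2}>0,
\]
whereas (\ref{claim}) asserts $\E[R_g(T)]\le\mathcal O(T^{1-(a_2+\kappa)/2})=o(T^{1-a_2})$.
\end{proposition}

\emph{Proof:} Suppose that $\E[R_g(T)]=o(T^{1-a_2})$. Since $\langle F(\xi),\xi\rangle\ge-\xi_1$ and $\sum_{t\le T}x_{1,t}\le R_g(T)$, inequality (\ref{master}) yields
\[
\tfrac12T^{1-a_2}\,\E\|\lambda_{T+1}\|^2=\E[W_T]\le CT^{1-\kappa}+\E[R_g(T)]=o(T^{1-a_2}).
\]
So $\E\|\lambda_t\|\to0$. By (\ref{escape}), $\E[R_g(T)]\ge\E\sum_{t\le T}x_{1,t}=T-o(T)$, a contradiction.\hfill$\blacksquare$

In the setting of Proposition~\ref{prop2}, $\Psi_T^*=1$ and Theorem~\ref{thm1} gives $\E[R_g(T)]\le CT^{1-a_2}$, so this order is exact. Together with Corollary~\ref{cor1}, the proposition shows that (\ref{claim}) holds for all time-invariant games if and only if $a_2\ge\kappa$.

The rate $T^{13/14}$ in \cite[Corollary~2]{source} uses $(a_1,a_2,a_3)=(\frac37,0,\frac17)$, for which $\kappa=\frac17>a_2$. With these exponents the violation in Proposition~\ref{prop2} is not even sublinear. Both propositions use only (\ref{queue}) and the two lemmas, so they also hold for every fixed delay.

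\section{Conclusion}\label{sec6}
Writing the dual update as a queue reduces the analysis of the algorithms in \cite{source} to one drift inequality and one mirror descent inequality. The resulting bounds are the original ones with an added multiplier term, and the counterexamples show that this term cannot be dropped. Whether the dependence of the regret bound on $\Psi_T^*$ is optimal is not settled here.

\appendices
\section{Proof of Lemma~\ref{lem1}}\label{appA}
By (\ref{queue}), $\|q_t\|\le\|q_{t-1}\|+Bt^{a_2}$. Hence $\|q_t\|\le Bt^{1+a_2}$, which gives the first assertion.

Write $q_{t-1}=\mathbf 1\otimes\bar q+e$, where $\bar q\ge0$ is the mean of the blocks. Then $\bA q_{t-1}=\mathbf 1\otimes\bar q+\bA e$. Both decompositions are orthogonal, and $\|\bA e\|\le\sigma\|e\|$. Moreover, $\langle\mathbf 1\otimes\bar q,G_t(x_t^*)\rangle=\langle\bar q,g_t(x_t^*)\rangle\le0$. Therefore
\begin{align*}
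\|\bA q_{t-1}\|^2+2t^{a_2}\langle\bA q_{t-1},G_t(x_t^*)\rangle
&\le\|q_{t-1}\|^2-(1-\sigma^2)\|e\|^2+2Bt^{a_2}\|e\|\\
&\le\|q_{t-1}\|^2+\frac{B^2t^{2a_2}}{1-\sigma^2}.
\end{align*}
Expanding $\|q_t\|^2\le\|\bA q_{t-1}+t^{a_2}G_t(x_t)\|^2$ now gives
\[
\|q_t\|^2\le\|q_{t-1}\|^2+2t^{a_2}\langle\bA q_{t-1},G_t(x_t)-G_t(x_t^*)\rangle+Ct^{2a_2}.
\]
Here $\bA q_{t-1}=(t-1)\tilde\lambda_t$. Replacing it by $t\tilde\lambda_t$ changes the right side by at most $4B^2t^{2a_2}$. Dividing by $2t^{1+a_2}$, we obtain
\[
W_t\le W_{t-1}+\langle\tilde\lambda_t,G_t(x_t)-G_t(x_t^*)\rangle+C\gamma_t.
\]
Sum over $t$ and use $\gamma_t\le t^{-\kappa}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem2}}\label{appB}
Fix $i$, and put $w_t:=(1-\eta_t)y_{i,t}$. For $\zeta\in X_i$, define
\begin{align*}
h_t(\zeta)&:=f_{i,t}(\zeta,x_{-i,t})+\langle\tilde\lambda_{i,t},g_{i,t}(\zeta)\rangle,\\
\ell_t(\zeta)&:=\langle\nabla_if_{i,t}(\zeta,x_{-i,t}),\zeta-y_{i,t}\rangle+\langle\tilde\lambda_{i,t},g_{i,t}(\zeta)-g_{i,t}(y_{i,t})\rangle.
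\end{align*}
The contribution of player $i$ to the left side of the lemma is $\E\sum_t\ell_t(x_{i,t})$. By Assumptions~\ref{as1} and~\ref{as2} and Lemma~\ref{lem1}, $h_t$ is continuously differentiable, and $|h_t|$, $\|\nabla h_t\|$ and the Lipschitz constant of $\ell_t$ are at most $Ct^{a_2}$. Since $g_{i,t}$ is convex and $\tilde\lambda_{i,t}\ge0$, we also have $\ell_t(\zeta)\le\langle\nabla h_t(\zeta),\zeta-y_{i,t}\rangle$.

For $\zeta\in z_{i,t}+\delta_t\mathbb B^{n_i}$, the distances $\|\zeta-x_{i,t}\|$, $\|\zeta-z_{i,t}\|$ and $\|w_t-y_{i,t}\|$ are at most $Ct^{-a_3}$. Thus
\[
\ell_t(x_{i,t})\le\langle\nabla h_t(\zeta),z_{i,t}-w_t\rangle+Ct^{a_2-a_3}.
\]
Condition on all draws before round $t$ and on $u_{j,t}$ for $j\ne i$. This fixes $h_t$ and $z_{i,t}$ and leaves $u_{i,t}$ uniform, while $v_{i,t}=\frac{n_i}{\delta_t}h_t(z_{i,t}+\delta_tu_{i,t})u_{i,t}$. Averaging over $\zeta$ and applying (\ref{fkm}) therefore gives
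\begin{equation}\label{bias}
\E[\ell_t(x_{i,t})]\le\E\langle v_{i,t},z_{i,t}-w_t\rangle+Ct^{-\kappa}.
\end{equation}

Next, $\alpha_t\|v_{i,t}\|^2\le Ct^{2a_2+2a_3-a_1}\le Ct^{-\kappa}$. With $V_t:=D_i(w_t,z_{i,t})\in[0,2KB]$, inequality (\ref{md}) and Assumption~\ref{as5} give
\begin{equation}\label{step}
\langle v_{i,t},z_{i,t}-w_t\rangle\le t^{2a_1}\big(V_t-V_{t+1}+K\|w_{t+1}-w_t\|\big)+Ct^{-\kappa}.
\end{equation}
Because $t^{2a_1}$ increases and $\eta_t$ decreases from $1$,
\[
\sum_{t=1}^Tt^{2a_1}(V_t-V_{t+1})\le2KBT^{2a_1},\qquad
\sum_{t=1}^T\|w_{t+1}-w_t\|\le B+\sum_{t=1}^T\|y_{t+1}-y_t\|.
\]
Sum (\ref{bias}) and (\ref{step}) over $t$ and $i$, and use $2a_1\le1-\kappa$.\hfill$\blacksquare$

\end{document}
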